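# Multi-View Weighted Majority Vote Learning with Missing Views: Optimal PAC-Bayesian Exponents from View-Specific Rényi Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi divergences with view-specific orders have been proposed as complexity terms for multi-view majority votes. On complete data, the resulting bounds never improve on their Kullback-Leibler (KL) counterparts. We show that when views are missing during training, view-specific Rényi orders characterize the difficulty of learning. Suppose that view $v$ has weight $\rho_v$ and is observed with probability $q_v$. For every choice of weights and rates, the number of examples needed to compete with the vote at margin $\gamma$ is $\exp(\Theta(\mathcal I))$ up to polynomial factors, where
$$\mathcal I=\sum_v(1-q_v)\,a_v\ln(1+a_v/q_v),\qquad a_v=\min\{1,\rho_v/\gamma\}.$$
Within a factor $e$, this exponent is a Rényi sum minimized over one order per view. The upper bound is a PAC-Bayesian certificate valid for all posteriors simultaneously. The lower bound applies to every learner and every certificate. Replacing the view-specific orders by a common order, or by the KL divergence, can turn a polynomial sample size into one that is exponential in a power of $1/\gamma$.

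## 1 Introduction

In multi-view learning, an object is described by several groups of features, such as the readings of different sensors. A standard predictor weights the voters within each view, weights the views, and takes a majority vote. Goyal et al. (2017) gave a PAC-Bayesian analysis of this hierarchy. Building on the single-view methods of Masegosa et al. (2020) and Viallard et al. (2021), Hennequin et al. (2024) learned both levels by minimizing such bounds directly. Following Bégin et al. (2016), they measured complexity by Rényi divergences, and they suggested that heterogeneous views call for different orders $\alpha_v$.

As they observe, a Rényi divergence of order above one is at least the KL divergence. Their bounds are therefore implied by the KL versions, and it remains unclear whether view-specific orders reflect anything intrinsic to multi-view learning. They also leave the treatment of noisy or corrupted views to future work. We show that these two questions are connected.

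Learning from partial observations has a long history. Amini et al. (2009) complete missing views using view-generating functions, and Loh and Wainwright (2012) correct the squared loss for missing coordinates. When the learner chooses which attributes to see (Ben-David and Dichterman, 1998), Hazan and Koren (2012) give efficient regression algorithms, and Bullins et al. (2016) prove limits on the attainable precision.

Two lines of work are closest to ours. *Learning with Erasures* (2027) considers a fixed erasure rate common to all coordinates. It shows that the distribution-free sample complexity of margin-$\gamma$ halfspaces is superpolynomial in $1/\gamma$. Tian et al. (2017) and Vinayak et al. (2019) estimate a distribution of coin biases from a few tosses per coin, which is analogous to equal weights and equal rates. Neither line determines the cost of a given vote whose views differ in importance and availability. A self-bounding algorithm needs that quantity in order to compare votes.

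This paper determines it. Our contributions are the following.

**A PAC-Bayesian Bound for Missing Views.** We certify the risk of the deterministic majority vote from an incomplete sample, with no assumption on the dependence between views. The certificate approaches the margin risk without the factors 2 and 4 of the first- and second-order bounds. The price of missingness is $e^{O(\mathcal I)}$.

**A Matching Lower Bound for Every Vote.** For all weights and rates, we construct a distribution on which the vote is almost always correct with margin $\gamma$. Up to polynomial factors, $e^{\Omega(\mathcal I)}$ examples are needed to distinguish it from the same distribution with every label reversed.

**The Role of Rényi Orders.** We identify $\mathcal I$ with a Rényi sum whose orders are optimized view by view. We also determine the worst-case exponents over Rényi and KL balls, and extend the characterization to undetected corruption.

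## 2 Multi-view PAC-Bayesian Learning with Missing Views

We consider binary classification with $V\ge2$ views. An example $(\boldsymbol x,y)$, with $\boldsymbol x=(x^1,\dots,x^V)$ and $y\in\{-1,1\}$, follows an unknown distribution $\mathcal D$. View $v\in[\![V]\!]$ has a set $\mathcal H_v$ of $\{-1,1\}$-valued voters, a prior $\mathcal P_v$ and a posterior $\mathcal Q_v$. Given a hyper-posterior $\rho$ on the views and $\mathcal Q=(\mathcal Q_v)_v$, put
$$f_v=\mathbb E_{h\sim\mathcal Q_v}h,\qquad M(\boldsymbol x,y)=y\sum_v\rho_vf_v(x^v).$$
For $\gamma\in(0,1]$, the risk and the margin risk of the majority vote are
$$R(\rho,\mathcal Q)=\Pr_{\mathcal D}\{M\le0\},\qquad R_\gamma(\rho,\mathcal Q)=\Pr_{\mathcal D}\{M<\gamma\}.$$

These risks refer to complete examples, but the training examples are incomplete. Each has a mask $O\subseteq[\![V]\!]$, independent of $(\boldsymbol x,y)$, which contains each view $v$ independently with a known probability $q_v\in(0,1]$. The sample $S$ consists of $m$ independent copies of $(O,(x^v)_{v\in O},y)$. We write $k=\sum_vq_v$ for the mean number of observed views, and take $\pi_v=q_v/k$ as the hyper-prior.

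Our central quantity is
$$\mathcal I(\rho,\gamma)\triangleq\sum_v(1-q_v)\,a_v\ln\Big(1+\frac{a_v}{q_v}\Big),\qquad a_v\triangleq\min\Big\{1,\frac{\rho_v}{\gamma}\Big\}.\tag{1}$$
The letters $c,C$ denote positive absolute constants, and we make the usual measurability assumptions. Appendix A collects the notation.

### 2.1 General Multi-view PAC-Bayesian Bound

The empirical margin risk cannot be computed from $S$. We replace it by an explicit statistic $\hat L_S(\rho,\mathcal Q)$, defined in Equation (6) of Appendix C.

**Theorem 2.1 (PAC-Bayesian Bound with Missing Views).** *Fix $\gamma\in(0,1]$, $\varepsilon\in(0,1/4]$ and $\delta\in(0,1)$. For any distribution, rates and priors, with probability at least $1-\delta$ over $S$, all $\rho$ and $\mathcal Q$ satisfy*
$$R(\rho,\mathcal Q)\le\underbrace{\hat L_S(\rho,\mathcal Q)+4\varepsilon+\psi}_{\mathcal U}\le R_\gamma(\rho,\mathcal Q)+8\varepsilon+2\psi,$$
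*where*
$$\psi=\frac{C\exp\big(C\ln^2(1/\varepsilon)\,\mathcal I(\rho,\gamma)\big)}{\varepsilon^2\gamma^2}\sqrt{\frac{V\big(1+\mathbb E_\rho\mathrm{KL}(\mathcal Q_v\|\mathcal P_v)\big)+\ln(m/\delta)}{m}}.$$

The square root pays for choosing the posterior after seeing the data. The exponential factor pays for the missing views. It equals one when every view is always observed.

### 2.2 Bounds with View-Specific Rényi Orders

Recall that $D_\alpha(\rho\|\pi)=\frac1{\alpha-1}\ln\sum_v\rho_v^\alpha\pi_v^{1-\alpha}$. For a vector of orders $\boldsymbol\alpha\in(1,2]^V$, define the Rényi sum
$$\mathcal I_{\boldsymbol\alpha}\triangleq\sum_v(1-q_v)\frac{a_v^{\alpha_v}q_v^{1-\alpha_v}}{\alpha_v-1}.$$

**Proposition 2.2 (Rényi Form of the Exponent).** *We have $\mathcal I\le\mathcal I_{\boldsymbol\alpha}$ for every $\boldsymbol\alpha$, and $\mathcal I_{\boldsymbol\alpha}\le e\,\mathcal I$ for*
$$\alpha_v=1+\frac1{\max\{1,\ln(a_v/q_v)\}}.$$
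*Moreover, for every $\alpha\in(1,2]$,*
$$\mathcal I\le\frac{1}{(\alpha-1)\gamma^\alpha}\Big(\frac{e^{D_\alpha(\rho\|\pi)}}{k}\Big)^{\alpha-1},\qquad \mathcal I\le\frac{\mathrm{KL}(\rho\|\pi)+\ln(1+\frac1{\gamma k})}{\gamma}.\tag{2}$$

A view that is observed often relative to its weight receives order 2. The order decreases toward 1 as the view becomes rarer. These orders act on the view weights, whereas the view-specific orders of Hennequin et al. (2024) act on the posteriors within views.

## 3 Multi-view PAC-Bayesian Lower Bounds

Decision stumps suffice for the lower bound. Let each view take values in $[-1,1]$. Let $\mathcal Q_v^\pm$ be the law of the voter $x\mapsto\pm\operatorname{sign}(x-t)$ with $t$ uniform on $[-1,1]$, so that $f_v(x)=\pm x$. With $\mathcal P_v=(\mathcal Q_v^++\mathcal Q_v^-)/2$, both posteriors have divergence $\ln2$ from the prior. Put
$$\Lambda\triangleq\max_v\ln(1+a_v/q_v)\le\ln(2/q_{\min}).$$

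**Theorem 3.1 (Indistinguishability for Every Vote).** *Let $\varepsilon\in(0,1/4]$. For all $q$, $\rho$ and $\gamma$, there is a distribution $\mathcal D$ with $R_\gamma(\rho,\mathcal Q^+)\le\varepsilon$ and the following property. If $\bar{\mathcal D}$ is obtained from $\mathcal D$ by reversing the label, then the laws of one incomplete example under $\mathcal D$ and $\bar{\mathcal D}$ are within total variation distance*
$$\eta=2\exp\big(-c\,\varepsilon^5(\mathcal I(\rho,\gamma)-2\Lambda)\big).$$
*Consequently, with $m$ examples:*

1. *Every learner, whatever classifier it outputs, has expected risk at least $(1-m\eta)/2$ under $\mathcal D$ or under $\bar{\mathcal D}$.*
2. *Every upper bound on $R(\rho,\mathcal Q^+)$ that holds with probability $1-\delta$ for all distributions is, under $\mathcal D$, at least $1-\varepsilon$ with probability at least $1-\delta-m\eta$.*

Some correction such as $\Lambda$ is unavoidable. A single view of weight below $\gamma/2$ can be ignored at the cost of half the margin, yet a tiny rate for that view makes $\mathcal I$ arbitrarily large.

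To combine the bounds, let $m^*(\rho,q,\gamma)$ be the smallest sample size with the following property. For any voter sets and priors, some learner has expected risk at most $R_\gamma(\rho,\mathcal Q)+1/4$, for every $\mathcal D$ and every $\mathcal Q$ with $\mathbb E_\rho\mathrm{KL}(\mathcal Q_v\|\mathcal P_v)\le1$.

**Theorem 3.2 (Sample Complexity of a Multi-view Vote).** *For all $\rho$, $q$ and $\gamma$,*
$$\tfrac18\,e^{c(\mathcal I(\rho,\gamma)-2\Lambda)}\le m^*(\rho,q,\gamma)\le(V/\gamma)^Ce^{C\mathcal I(\rho,\gamma)}.$$
*The lower bound holds even if the learner knows $\rho$. The upper bound is attained by a learner that does not.*

We next compare the guarantees that a Rényi constraint and a KL constraint provide.

**Corollary 3.3 (Rényi Balls and KL Balls).** *Let $\alpha\in(1,2]$ and $D\ge1$, and let $k\ge e^D/\gamma$ be an integer. Consider all systems with $\sum_vq_v=k$ and $V\le3k$. Up to an additive $O(\ln k)$, the supremum of $\ln m^*$ is*
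$$\Theta_\alpha\big(\gamma^{-\alpha}(e^D/k)^{\alpha-1}\big)\ \text{ over }D_\alpha(\rho\|\pi)\le D,\qquad \Theta(D/\gamma)\ \text{ over }\mathrm{KL}(\rho\|\pi)\le D.$$

Under the Rényi constraint, $e^D\gamma^{-\alpha/(\alpha-1)}$ observed views per example make the sample size polynomial. Under the KL constraint, it stays exponential in $1/\gamma$ for every polynomial number of observed views.

Finally, the learner need not be told which views are unreliable.

**Corollary 3.4 (Undetected Corruption).** *Suppose that $q_v\ge1/2$ for all $v$. Suppose also that each view outside $O$ is replaced by an independent draw from a known noise law $\mathcal N_v$, and that $O$ is hidden. Then Theorems 2.1, 3.1 and 3.2 remain true, with a different statistic $\hat L_S$.*

The proofs are in Appendices D and E.

## 4 Self-Bounding Algorithms

**Direct Minimization.** On the event of Theorem 2.1, any posterior $(\hat\rho,\hat{\mathcal Q})$ that minimizes $\mathcal U$ to within $\varepsilon$ satisfies
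$$R(\hat\rho,\hat{\mathcal Q})\le\mathcal U(\hat\rho,\hat{\mathcal Q})\le\inf_{\rho,\mathcal Q}\big\{R_\gamma(\rho,\mathcal Q)+2\psi\big\}+9\varepsilon.\tag{3}$$
The learner thus balances the accuracy of a vote against the availability of its views. Given the observed scores $f_v(x^v)$ and the divergences, $\mathcal U$ can be evaluated with polynomially many arithmetic operations (Appendix C). It is not convex, and we do not claim that it can be minimized efficiently.

**A Convex Relaxation.** Define
$$\hat M=y\sum_{v\in O}\frac{\rho_v}{q_v}f_v(x^v),\qquad H=\mathbb E(1-M/\gamma)_+,\qquad \tilde H=\mathbb E(1-\hat M/\gamma)_+.$$
The objective $\tilde H$ has the form used in dropout training (Wager et al., 2013).

**Proposition 4.1 (Rényi Oracle Bound).** *For every posterior and every $\alpha\in(1,2]$,*
$$R\le H\le\tilde H\le H+\frac4\gamma\Big(\frac{e^{D_\alpha(\rho\|\pi)}}k\Big)^{1-1/\alpha}.$$

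For finite voter sets, $\tilde H$ is convex in the joint weights $\rho_v\mathcal Q_v(h)$. Each incomplete example supplies a stochastic subgradient with entries bounded by $1/(\gamma q_{\min})$. Stochastic mirror descent therefore minimizes it efficiently. Its guarantee is relative to the hinge risk, which can exceed the margin risk in (3).

## 5 Examples

The following values follow directly from (1).

| System | Order of $\mathcal I$ |
|---|---|
| All weights at least $\gamma$ | $\sum_v\ln(1/q_v)$ |
| Common rate $q$, worst-case weights | $\min\{V,1/\gamma\}\ln(1/q)$ |
| Equal weights, common rate $q\le1/2$, $V\ge1/\gamma$ | $\gamma^{-1}\ln(1+1/(\gamma k))$ |

In the first case, keeping only the complete examples already has the optimal order of exponent. In the third case, for $k\ge1/\gamma$, the equation $\mathcal I=\ln m$ gives $\gamma\asymp1/\sqrt{k\ln m}$. This is the scale found by Vinayak et al. (2019) for coin biases.

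**A Common Order Is Not Enough.** Let $\gamma\le1/2$. Give one view weight $\gamma$ and rate $\gamma$. Spread the remaining weight evenly over $\lceil\gamma^{-2}\rceil$ views of rate $1/2$. Then $\mathcal I=O(\ln(1/\gamma))$, so $m^*$ is polynomial in $1/\gamma$. With any common order $\alpha\in(1,2]$, however, the Rényi sum is at least
$$c(\gamma^{1-\alpha}+\gamma^{\alpha-2})\ge c\gamma^{-1/2}.$$
The corresponding bound requires $\exp(\Omega(\gamma^{-1/2}))$ examples.

## 6 Conclusion

We determined, up to constant factors, the exponent of the sample size needed to learn or certify a multi-view majority vote from incomplete data. The answer holds for every vector of weights and observation rates, and it is a Rényi sum with one optimized order per view.

The results are theoretical, and the constants are far from practical. The upper and lower exponents depend differently on $\varepsilon$. The lower bound uses a small positive fraction of margin violations, so it does not settle the exactly separable case. Dependent masks, multiclass votes and efficient minimization of $\mathcal U$ are not covered.

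# Supplementary Materials

## A Notation Reference

| Symbol | Description |
|---|---|
| $\rho_v$, $q_v$ | Weight and observation rate of view $v$ |
| $k$, $\pi$ | Mean number of observed views, and the hyper-prior $q/k$ |
| $O$ | Set of observed views |
| $M$, $R$, $R_\gamma$ | Margin, risk and margin risk |
| $a_v$ | $\min\{1,\rho_v/\gamma\}$ |
| $\mathcal I$, $\Lambda$ | The exponent (1), and $\max_v\ln(1+a_v/q_v)$ |
| $\lambda$ | $\ln(1/\varepsilon)$, which exceeds 1 |
| $\mathrm{TV}$ | Total variation distance, equal to half the $L^1$ distance |

## B Mathematical Tools

**Theorem B.1 (PAC-Bayes Inequality; Maurer, 2004; Germain et al., 2015).** *For a loss with values in $[-B,B]$ and a fixed prior $P$, with probability at least $1-\delta$ over $m$ i.i.d. examples, every posterior $Q$ satisfies*
$$|\mathbb E_Q\hat L-\mathbb E_QL|\le B\sqrt{2\big(\mathrm{KL}(Q\|P)+\ln(2\sqrt m/\delta)\big)/m},$$
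*where $\hat L$ and $L$ are the empirical and true losses.*

**Theorem B.2 (Bernstein's Inequality; Boas, 1954).** *If $F$ is a finite linear combination of functions $e^{i\xi t}$ with real frequencies $|\xi|\le d$, then $\sup_{\mathbb R}|F'|\le d\sup_{\mathbb R}|F|$.*

**Theorem B.3 (Jackson's Theorem; DeVore and Lorentz, 1993).** *A real $2\pi$-periodic $L$-Lipschitz function is uniformly within $CL/n$ of a real trigonometric polynomial of degree at most $n$.*

**Theorem B.4 (von Bahr and Esseen, 1965).** *For independent centered variables $X_v$ and $1\le\alpha\le2$, we have $\mathbb E|\sum_vX_v|^\alpha\le2\sum_v\mathbb E|X_v|^\alpha$.*

## C Proof of the Multi-view PAC-Bayesian Bound

We approximate the zero-one loss by a trigonometric polynomial, whose terms factor over the views. We then invert the erasures view by view, an approach familiar from population recovery (Polyanskiy et al., 2017). Exact inversion has too much variance for rare views, so we truncate it separately at each scale of rarity.

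The first lemma uses the amplification argument of Diakonikolas et al. (2010).

**Lemma C.1.** *There is a trigonometric polynomial $\varphi:\mathbb R\to[0,1]$ of degree $d\le C\lambda/\gamma$ such that $\varphi\ge1-\varepsilon$ on $[-1,3\gamma/8]$ and $\varphi\le\varepsilon$ on $[5\gamma/8,1]$.*

*Proof.* Take a $2\pi$-periodic $(2/\gamma)$-Lipschitz function with values in $[1/4,3/4]$, equal to $3/4$ on the first interval and $1/4$ on the second. By Theorem B.3, it is within $1/8$ of a trigonometric polynomial $J$ of degree $O(1/\gamma)$. Set $\varphi(t)=\Pr\{\mathrm{Bin}(n,J(t))\ge n/2\}$ with $n=\lceil32\lambda\rceil$, and apply Hoeffding's inequality. ∎

**Lemma C.2 (Multiscale Inversion).** *Let $w_v\ge0$ with $\sum_vw_v\le1$, and let $I=\mathcal I(w,\gamma)$. There are a set $G$ with $\sum_{v\notin G}w_v\le\gamma/8$ and a real function $T(O,(u_v)_{v\in O})$ such that, for all $u\in[-1,1]^V$,*
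$$\Big|\mathbb E_OT-\varphi\Big(\sum_{v\in G}w_vu_v\Big)\Big|\le2\varepsilon,\qquad|T|\le\frac{2d+1}{\varepsilon}e^{C\lambda^2I}.$$

*Proof.* In this proof, $a_v=\min\{1,w_v/\gamma\}$, $c_v=\ln(1+a_v/q_v)$, and $\Xi=\max\{2,\gamma d\}\le C\lambda$.

**Scales.** Let $G_0=\{v:c_v<2\}$. On this set $a_v/q_v\le4c_v$, and outside it $q_v\le a_v/6$. Hence
$$\sum_{v\in G_0}\frac{(1-q_v)a_v^2}{q_v}\le4I,\qquad\sum_{v\notin G_0}a_vc_v\le2I,\qquad\sum_{v\notin G_0}q_v\le\frac I6.\tag{4}$$
Discard the views outside $G_0$ with $c_v>16I$. By (4), their $a_v$ sum to at most $1/8$, so their weights sum to at most $\gamma/8$. Let $G$ be the set of remaining views.

Partition $G\setminus G_0$ into the sets
$$G_s=\{v\in G:2^s\le c_v<2^{s+1}\},\qquad1\le s\le\bar s=\lfloor\log_2(16I)\rfloor.$$
There are no such sets if $16I<2$. Put
$$j_s=\sum_{v\in G_s}a_v,\qquad r_s=\lceil e^2\Xi j_s+\lambda+1+\bar s-s\rceil.$$
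By (4) and $2^{\bar s}\le16I$,
$$\sum_{s\ge1}2^sr_s\le2e^2\Xi I+32(\lambda+3)I.\tag{5}$$

**The estimator.** Work on the trigonometric polynomials of degree at most $d$, with the supremum norm. Define the commuting operators
$$\Delta_vF(t)=F(t+w_vu_v)-F(t).$$
Theorem B.2 gives $\|\Delta_v\|\le\min\{2,dw_v\}\le\Xi a_v$. Set
$$T_0=\Bigg[\prod_{v\in G_0\cap O}\Big(\mathrm{Id}+\frac{\Delta_v}{q_v}\Big)\prod_{s\ge1}\Bigg(\sum_{\substack{A\subseteq G_s\cap O\\|A|\le r_s}}\prod_{v\in A}\frac{\Delta_v}{q_v}\Bigg)\varphi\Bigg](0).$$
This depends only on the observed coordinates of $u$.

**Bias.** The factors are independent under the mask distribution. The factor for $G_0$ has mean $\prod_{v\in G_0}(\mathrm{Id}+\Delta_v)$, which is a translation. The factor for $G_s$ has mean $\sum_{A\subseteq G_s,|A|\le r_s}\prod_{v\in A}\Delta_v$. Its distance from the translation $\prod_{v\in G_s}(\mathrm{Id}+\Delta_v)$ is at most
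$$\sum_{r>r_s}\frac{(\Xi j_s)^r}{r!}\le\sum_{r>r_s}e^{-r}\le e^{-r_s}.$$
Translations have norm one, and $\sum_se^{-r_s}\le0.6\varepsilon$. Therefore
$$\Big|\mathbb E_OT_0-\varphi\Big(\sum_{v\in G}w_vu_v\Big)\Big|\le\prod_s(1+e^{-r_s})-1\le\varepsilon.$$

**Size.** On $e^{i\xi t}$, the operator $\Delta_v$ acts as multiplication by $g_v=e^{i\xi w_vu_v}-1$. Since $\operatorname{Re}g_v=-|g_v|^2/2$,
$$|1+g_v/q_v|^2=1+(1-q_v)|g_v|^2/q_v^2.$$
For $v\in G_s$ we have $|g_v|/q_v\le\Xi e^{2^{s+1}}$. By Parseval's identity, the Fourier coefficients of $\varphi$ have absolute sum at most $\sqrt{2d+1}$. Thus $|T_0|\le\sqrt{2d+1}\,b(O)$, where
$$b(O)=\prod_{v\in G_0\cap O}\Big(1+\frac{\Xi^2(1-q_v)a_v^2}{q_v^2}\Big)^{1/2}\prod_{s\ge1}2^{|G_s\cap O|}\big(\Xi e^{2^{s+1}}\big)^{r_s}.$$
Independence, (4) and (5) give, for an absolute constant $C_1$,
$$\ln\mathbb E\,b(O)^2\le4\Xi^2I+I+4\Xi\sum_s2^sr_s\le C_1\lambda^2I.$$
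Finally, let $b_0=\sqrt{2d+1}\,e^{C_1\lambda^2I}/\varepsilon$ and $T=T_0\,\mathbb I(b(O)\le b_0)$. This truncation changes the mean by at most $\sqrt{2d+1}\,\mathbb E\,b(O)^2/b_0\le\varepsilon$, and it gives the stated bound on $|T|$. ∎

**Proof of Theorem 2.1.** We sample a committee of voters, as in Schapire et al. (1998) and Langford et al. (2001). Put
$$N=\lceil128V\lambda/\gamma^2\rceil,\qquad N_v=\lfloor N\rho_v\rfloor,\qquad w_v=N_v/N.$$
A committee $\boldsymbol h$ consists of $N_v$ independent voters from each $\mathcal Q_v$. Let $u_v$ be $y$ times their average prediction on $x^v$, with $u_v=0$ if $N_v=0$. Using the function $T$ of Lemma C.2, define
$$\hat L_S(\rho,\mathcal Q)=\frac1m\sum_{i=1}^m\mathbb E_{\boldsymbol h}\,T\big(O_i,(u_v(\boldsymbol h,x_i^v,y_i))_{v\in O_i}\big),\tag{6}$$
and let $L$ be its population counterpart.

Fix an example and put $t=\sum_{v\in G}w_vu_v$. Then $|\mathbb E_{\boldsymbol h}t-M|\le V/N+\gamma/8\le\gamma/4$. By Hoeffding's inequality, each one-sided deviation of $t$ from its mean by more than $\gamma/8$ has probability at most $e^{-N\gamma^2/128}\le\varepsilon$. Hence $\mathbb E_{\boldsymbol h}\varphi(t)\ge1-2\varepsilon$ when $M\le0$, and $\mathbb E_{\boldsymbol h}\varphi(t)\le2\varepsilon$ when $M\ge\gamma$. Lemma C.2 now gives
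$$R-4\varepsilon\le L\le R_\gamma+4\varepsilon.\tag{7}$$

There are at most $2^{N+V}\le e^{2N}$ possible vectors $(N_v)_v$. For each, apply Theorem B.1 to the loss $T$, with prior $\bigotimes_v\mathcal P_v^{N_v}$ and confidence parameter $\delta e^{-2N}$. The committee posterior has divergence at most $N\,\mathbb E_\rho\mathrm{KL}(\mathcal Q_v\|\mathcal P_v)$. Also $\mathcal I(w,\gamma)\le\mathcal I(\rho,\gamma)$, because $w\le\rho$ coordinatewise. With probability at least $1-\delta$, all posteriors therefore satisfy
$$|\hat L_S-L|\le\frac{2d+1}\varepsilon e^{C\lambda^2\mathcal I(\rho,\gamma)}\sqrt{\frac{2N(2+\mathbb E_\rho\mathrm{KL}(\mathcal Q_v\|\mathcal P_v))+2\ln(2\sqrt m/\delta)}m}\le\psi.$$
The last step uses $\lambda^{3/2}\le C/\varepsilon$. Combining this with (7) proves the theorem. ∎

**Evaluation.** At each frequency $\xi$, the estimator is affine in each $g_v$, and its truncation depends only on the mask. The expectation in (6) is therefore obtained by replacing $g_v$ with
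$$\big(\cos(\xi/N)+iyf_v(x^v)\sin(\xi/N)\big)^{N_v}-1.$$
The sums over subsets are sums of elementary symmetric polynomials, which the usual recursion computes.

## D Proof of the Multi-view Lower Bound

We group the views into blocks, each of which hides one bit. We then choose the joint law of these bits so that their majority predicts the label, while the subsets likely to be revealed carry no information about it. Views of weight zero are ignored throughout.

### D.1 Blocks that Hide a Bit

Call a set $B$ of views a *$\tau$-block* if there are distributions $\mu_B^+$ and $\mu_B^-$ on $[-1,1]^B$ with two properties:

- Under $\mu_B^\pm$, we have $\sum_{v\in B}\rho_vx^v=\pm\gamma$ almost surely.
- The two laws of the observation $(O\cap B,(x^v)_{v\in O\cap B})$ are within total variation distance $\tau$.

**Lemma D.1 (Rare Views).** *If $\sum_{v\in B}a_v\ge1$, then $B$ is a $\tau$-block for every $\tau\ge\sum_{v\in B}q_v$.*

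*Proof.* We have $\rho(B)\ge\gamma$. Set every coordinate to $\pm\gamma/\rho(B)$. The two observations agree unless a view of $B$ is observed. ∎

The next proof uses the cosine prior associated with the van Trees inequality (Gill and Levit, 1995).

**Lemma D.2 (Frequent Views).** *Let $K>150$. Suppose that $a_v\le Kq_v$ for all $v\in B$, and that*
$$\sigma^2\triangleq\sum_{v\in B}(1-q_v)a_v^2/q_v\ge K^2.$$
*Then $B$ is a $(150/K)$-block.*

*Proof.* Restrict the mask to $B$. Let $\theta$ and $(z_v)_{v\in B}$ be independent, each with density $\cos^2(\pi z/2)$ on $[-1,1]$. Here $\pi$ is the usual constant. This density is continuously differentiable on $\mathbb R$ and has Fisher information $\pi^2$. Integrating the directional derivative of the product density and applying Cauchy-Schwarz shows that a translation by a vector $\boldsymbol d$ changes the law of $(\theta,z)$ by at most $\pi\|\boldsymbol d\|_2/2$ in total variation.

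Define
$$b_v=\frac{a_v}{\sigma q_v}\le1,\qquad\omega_v=z_v+b_v\theta\,\mathbb I(q_v\le\tfrac12)\in[-2,2],\qquad Z=\sum_{v\in B}a_v\omega_v.$$
Note that $\sum_vq_v(1-q_v)b_v^2=1$.

Given $O$, choose the direction $\boldsymbol d$ with $d_\theta=1$ and
$$d_v=\begin{cases}-b_v&\text{if }v\in O\text{ and }q_v\le1/2,\\ b_v&\text{if }v\notin O\text{ and }q_v>1/2,\\0&\text{otherwise.}\end{cases}$$
Translation by $h\boldsymbol d$ leaves every observed $\omega_v$ unchanged. It increases $Z$ by $hA$, where $A=\sum_{v\in B\setminus O}a_vb_v$. Over the random mask,
$$\mathbb EA=\sigma,\qquad\operatorname{Var}A\le1,\qquad\mathbb E\|\boldsymbol d\|_2^2=1+\sum_v\min\{q_v,1-q_v\}b_v^2\le3.$$
Take $h=8/A$ when $A\ge\sigma/2$, and use Chebyshev's inequality for the other masks. The laws of $(O,\omega_O,Z)$ and $(O,\omega_O,Z+8)$ are then within total variation distance
$$4/\sigma^2+8\pi\sqrt3/\sigma\le48/K.$$

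Let $p$ be the density of $Z$, and let $\kappa_t$ be the conditional law of $(O,\omega_O)$ given $Z=t$. We have shown that
$$\int\|p(t+4)\kappa_{t+4}-p(t-4)\kappa_{t-4}\|_1\,dt\le96/K.\tag{8}$$
When both densities are positive, the integrand is at least their maximum times $\mathrm{TV}(\kappa_{t+4},\kappa_{t-4})$. When one vanishes, it equals their maximum. Since $p$ integrates to one, (8) implies that the set of $t$ with
$$p(t+4)>0,\qquad p(t-4)>0,\qquad\mathrm{TV}(\kappa_{t+4},\kappa_{t-4})\le150/K$$
has positive measure. Choose such a point $t_0$, outside the null set where the conditional laws of $\omega$ fail to lie on their level sets.

Put $\omega_0=t_0/\sum_{v\in B}a_v$, which belongs to $[-2,2]$. Let $\mu_B^\pm$ be the conditional law, given $Z=t_0\pm4$, of
$$x^v=\frac{\gamma a_v}{\rho_v}\cdot\frac{\omega_v-\omega_0}4\in[-1,1].$$
Then $\sum_v\rho_vx^v=\gamma(Z-t_0)/4=\pm\gamma$. The mask is independent of $\omega$, and the same coordinate maps are used for both signs. The observation laws are therefore within distance $150/K$. ∎

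We call $c_b=\ln(1/\tau_b)$ the *cost* of a $\tau_b$-block.

**Lemma D.3 (Packing).** *For $K\ge10^4$, there is a possibly empty family of disjoint $\tau_b$-blocks, with every $\tau_b\le150/K$, whose total cost is at least $(\mathcal I-2\Lambda)/(2K^2)-1$.*

*Proof.* Write $\mathcal I=\mathcal I'+\mathcal I''$, where $\mathcal I'$ is the contribution of the views with $a_v\le Kq_v$.

For these views, the numbers $(1-q_v)a_v^2/q_v$ are at most $K$, and their sum is at least $\mathcal I'$. Greedy grouping gives at least $\mathcal I'/(2K^2)-1$ sets with $K^2\le\sigma^2<2K^2$. By Lemma D.2, each is a block of cost $\ln(K/150)\ge1$.

Sort the other views by decreasing ratio $a_v/q_v$. Cut the list into consecutive sets $B_1,\dots,B_J$, each with $\sum a_v\in[1,2)$, and a remainder $B_{J+1}$ with $\sum a_v<1$. For $i\le J$, let $r_i>K$ be the smallest ratio in $B_i$. By Lemma D.1, $B_i$ is a $(2/r_i)$-block. Its cost is $c_i=\ln(r_i/2)\ge\frac12\ln(1+r_i)$.

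The set $B_{i+1}$ contributes at most $2\ln(1+r_i)\le4c_i$ to $\mathcal I''$, and $B_1$ contributes at most $2\Lambda$. Thus $\sum_{i\le J}c_i\ge(\mathcal I''-2\Lambda)_+/4$. Combining the two families proves the claim. ∎

### D.2 Hiding a Majority with Unequal Costs

The next lemma is a weighted form of the degree lower bound for majority (Paturi, 1992). Its commutator argument adapts an idea used by Aaronson et al. (2021) to bound spectral sensitivity. Dagan and Feldman (2020) use moment matching in a related way to hide a large-margin separator.

**Lemma D.4.** *Let $n$ be odd, let $c_1,\dots,c_n>0$, and write $c(J)=\sum_{b\in J}c_b$ and $W=\sum_bc_b$. There is a distribution of $\zeta\in\{-1,1\}^n$ such that:*

1. *$\Pr\{\sum_b\zeta_b=1\}\ge1-\varepsilon$;*
2. *$\zeta_J$ and $-\zeta_J$ have the same law whenever $c(J)\le\varepsilon W/2$.*

*Proof.* Put $L=\varepsilon W/2$. Let $\mathcal F$ be the real span of the characters $\chi_J(z)=\prod_{b\in J}z_b$ with $|J|$ odd and $c(J)\le L$. Every $F\in\mathcal F$ is an odd function.

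On $\ell^2(\{-1,1\}^n)$, let $X_b$ flip coordinate $b$, and put $A=\sum_bc_bX_b$. This operator is self-adjoint, and $A\chi_J=(W-2c(J))\chi_J$. Multiplication by $F\in\mathcal F$ connects only eigenvectors whose eigenvalues differ by at most $2L$. For unit vectors $u$ and $u'$, the function
$$t\mapsto\langle u,e^{-itA}Fe^{itA}u'\rangle$$
thus has frequencies in $[-2L,2L]$ and is bounded by $\|F\|_\infty$. Theorem B.2 at $t=0$ gives
$$|\langle u,(FA-AF)u'\rangle|\le2L\|F\|_\infty.\tag{9}$$

Take $u$ and $u'$ to be the normalized indicators of $\{\sum_bz_b=1\}$ and $\{\sum_bz_b=-1\}$. Let $U$ be uniform on the first set, and let $c^+(z)=\sum_{b:z_b=1}c_b$. Since $F$ is odd, the inner product in (9) equals $2\mathbb E_U[c^+F]$. Moreover, $\mathbb E_Uc^+=W(n+1)/(2n)\ge W/2$. The probability measure $\tilde U\propto c^+U$ therefore satisfies
$$|\mathbb E_{\tilde U}F|\le\frac{2L}W\|F\|_\infty=\varepsilon\|F\|_\infty\qquad(F\in\mathcal F).$$

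By the Hahn-Banach theorem, there is a signed measure $\nu$ with $\|\nu\|_1\le\varepsilon$ such that $\tilde U+\nu$ annihilates $\mathcal F$. Replace each negative mass of $\nu$ at $z$ by the corresponding positive mass at $-z$. This preserves the integrals of odd functions, so we may assume $\nu\ge0$.

Let $\zeta$ have law $(\tilde U+\nu)/(1+\|\nu\|_1)$. The first property is immediate. If $c(J)\le L$, all odd Fourier coefficients of the marginal on $J$ vanish, which gives the second. ∎

### D.3 Proof of Theorem 3.1

Apply Lemma D.3 with $K=10^4/\varepsilon^2$, and set
$$\eta=2\exp\big(-\varepsilon(\mathcal I-2\Lambda)/(32K^2)\big).$$
This has the stated form. If there are no blocks, then $\eta\ge1$, and we may take $x^v=y$ for all $v$.

Otherwise, make the number of blocks odd by removing a cheapest one if necessary. The remaining blocks satisfy
$$W=\sum_bc_b\ge\frac{\mathcal I-2\Lambda}{4K^2}-\frac12,\qquad\sqrt{\tau_b}\le\frac\varepsilon8\le\frac{\varepsilon c_b}8.$$

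**The distribution.** Draw $y$ uniformly. Independently, draw $\zeta$ from Lemma D.4, and put $z=y\zeta$. Given $z$, draw each block independently from its distribution $\mu_b^{z_b}$. Set all other views to zero. The margin of $(\rho,\mathcal Q^+)$ is $\gamma\sum_b\zeta_b$, so its margin risk is at most $\varepsilon$. The distribution $\bar{\mathcal D}$ has the same description with $z=-y\zeta$.

**The observations.** The two observation laws of block $b$ are within distance $\tau_b$. They can therefore be written as
$$(1-\tau_b)\kappa_b^0+\tau_b\kappa_b^\pm$$
for some probability measures $\kappa_b^0,\kappa_b^+,\kappa_b^-$. Let $J$ contain each block $b$ independently with probability $\tau_b$. An incomplete example can then be generated from $(y,J,z_J)$, by the same randomized procedure under $\mathcal D$ and $\bar{\mathcal D}$.

For each $J$ with $c(J)\le\varepsilon W/2$, the pair $(y,z_J)$ has the same law under both distributions. The total variation distance is thus at most
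$$\Pr\{c(J)>\varepsilon W/2\}\le e^{-\varepsilon W/4}\,\mathbb Ee^{c(J)/2}\le e^{-\varepsilon W/4}\prod_b(1+\sqrt{\tau_b})\le e^{-\varepsilon W/8}\le\eta.$$

**Consequences.** The two laws of $S$ are within distance $m\eta$. The risks of any classifier under $\mathcal D$ and $\bar{\mathcal D}$ sum to one. The two expected risks of a learner therefore sum to at least $1-m\eta$, which proves the first claim.

Under $\bar{\mathcal D}$, the vote $(\rho,\mathcal Q^+)$ has risk at least $1-\varepsilon$. A valid bound is thus at least $1-\varepsilon$ with probability at least $1-\delta$ under $\bar{\mathcal D}$. Passing to $\mathcal D$ loses at most $m\eta$, which proves the second claim. ∎

## E Proofs of the Remaining Statements

### E.1 Proof of Proposition 2.2

For $x\ge0$ and $0<\beta\le1$, the inequality $(1+x)^\beta\le1+x^\beta$ gives $\ln(1+x)\le x^\beta/\beta$. If $x\le e$, then $\beta=1$ gives $x\le e\ln(1+x)$. If $x>e$, then $\beta=1/\ln x$ gives $x^\beta/\beta=e\ln x\le e\ln(1+x)$. Apply these facts with $x=a_v/q_v$ and $\beta=\alpha_v-1$.

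The first inequality in (2) follows from $a_v\le\rho_v/\gamma$ and $q_v=k\pi_v$. For the second, write
$$\gamma\mathcal I\le\mathrm{KL}(\rho\|\pi)+\mathbb E_\rho\ln\Big(\frac{\pi_v}{\rho_v}+\frac1{\gamma k}\Big)$$
and apply Jensen's inequality. ∎

### E.2 Proof of Theorem 3.2

Use Theorem 3.1 with $\varepsilon=1/8$. Under each of $\mathcal D$ and $\bar{\mathcal D}$, one of the posteriors $\mathcal Q^\pm$ has margin risk at most $1/8$ and divergence $\ln2$. A successful learner must therefore satisfy $(1-m\eta)/2\le3/8$. Hence $m\ge1/(4\eta)$.

For the upper bound, use (3) with $\varepsilon=\delta=1/100$. A sample size of at most $(V/\gamma)^Ce^{C\mathcal I}$ makes $\psi\le1/20$ for every admissible $\mathcal Q$. The expected excess over $R_\gamma(\rho,\mathcal Q)$ is then at most $9\varepsilon+2\psi+\delta<1/4$. ∎

### E.3 Proof of Corollary 3.3

The upper bounds follow from (2) and Theorem 3.2, since $\ln(V/\gamma)=O(\ln k)$.

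For the lower bounds, take $j\le1/\gamma$ views of weight $\gamma$ and rate $q_0\le1/2$. Divide the remaining weight $1-j\gamma$ and the remaining rate $k-jq_0$ equally among $2k$ further views. Then $V\le3k$. Since $q_0/k\le\gamma$, the further views have $\rho_v\le\pi_v$. It follows that
$$e^{(\alpha-1)D_\alpha(\rho\|\pi)}\le1+j\gamma(\gamma k/q_0)^{\alpha-1},\qquad\mathrm{KL}(\rho\|\pi)\le j\gamma\ln(\gamma k/q_0).$$
Also $\mathcal I\ge\frac j2\ln(1+1/q_0)$ and $\Lambda\le\ln(1+1/q_0)$.

For the Rényi ball, choose
$$q_0=\frac12,\qquad j=\Big\lfloor\frac{e^{(\alpha-1)D}-1}{\gamma(2\gamma k)^{\alpha-1}}\Big\rfloor.$$
Since $D\ge1$, the numerator is at least $(1-e^{1-\alpha})e^{(\alpha-1)D}$.

For the KL ball, choose
$$q_0=\frac1{\gamma k},\qquad j=\Big\lfloor\frac D{2\gamma\ln(\gamma k)}\Big\rfloor,$$
which gives $\mathcal I\ge D/(4\gamma)-\ln k$.

In both cases, $\gamma k\ge e^D$ ensures $j\gamma\le1$, and the divergence constraint holds. Theorem 3.2 completes the proof. ∎

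### E.4 Proof of Corollary 3.4

A corrupted example can be simulated from an incomplete one, so the lower bounds carry over.

For the upper bounds, fix a committee and a label, and use the notation of Appendix C. Let $\tilde u_v$ be the signed committee score on the received view. Let $u'_v$ be its score on a fresh draw from $\mathcal N_v$. Writing $\varphi(t)=\sum_\xi\varphi_\xi e^{i\xi t}$, set
$$T=\sum_\xi\varphi_\xi\prod_v\frac{e^{i\xi w_v\tilde u_v}-(1-q_v)\mathbb Ee^{i\xi w_vu'_v}}{q_v}.$$
This quantity is real. Given the clean example, its mean is exactly $\varphi(\sum_vw_vu_v)$.

For real $s$ and $s'$,
$$\Big|\frac{e^{is}-(1-q)e^{is'}}q\Big|^2=1+\frac{1-q}{q^2}|e^{is}-e^{is'}|^2.$$
By Jensen's inequality and $q_v\ge1/2$, the factor for view $v$ has squared modulus at most $1+16\Xi^2(1-q_v)a_v^2$. Since $\sum_v(1-q_v)a_v^2\le I/\ln2$, we obtain
$$|T|\le\sqrt{2d+1}\,e^{12\Xi^2I}.$$
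These are the two properties of $T$ used in the proof of Theorem 2.1, now with $G=[\![V]\!]$. That proof and the proof of Theorem 3.2 apply unchanged. ∎

### E.5 Proof of Proposition 4.1

The hinge loss dominates the zero-one loss, so $R\le H$. Since $\mathbb E_O\hat M=M$, Jensen's inequality gives $H\le\tilde H$.

We also have $\mathbb E|\mathbb I(v\in O)/q_v-1|^\alpha\le2q_v^{1-\alpha}$. Theorem B.4, applied conditionally on the example, gives
$$\mathbb E|\hat M-M|^\alpha\le4\sum_v\rho_v^\alpha q_v^{1-\alpha}=4\big(e^{D_\alpha(\rho\|\pi)}/k\big)^{\alpha-1}.$$
The last inequality of the proposition follows because the hinge loss is $(1/\gamma)$-Lipschitz. ∎
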